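# Viscosity Algorithms with Constant Coefficients: Strong Convergence, a Sharp Exponent, and the Necessity of Infinite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping with a fixed point and $f$ a $\rho$-contraction, $0<\rho<1$, on a real Hilbert space. We study stationary algorithms for the variational inequality for $I-f$ over $\mathrm{Fix}(T)$. These are explicit algorithms that combine iterates and values of $T$ and $f$ linearly, with coefficients independent of the iteration number. We prove that no stationary algorithm with finite memory solves all such problems, even for affine mappings on $\mathbf R^4$. For each $0<\beta<(2/\pi)\arccos\rho$, we construct one with infinite memory that always converges strongly to the solution, evaluates $T$ once per iteration, and has root-mean-square fixed point residual $O(N^{-\beta})$. With one evaluation of $T$ per iteration, the exponent $(2/\pi)\arccos\rho$ cannot be exceeded. With two, every exponent below $1$ is attainable. We apply the construction to constrained generalized mixed equilibrium problems.

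## 1. Introduction

In what follows, $H$ is a real Hilbert space, $T:H\to H$ is a nonexpansive mapping with $\mathrm{Fix}(T)\ne\emptyset$, and $f:H\to H$ is a $\rho$-contraction; that is, $\|f(x)-f(y)\|\le\rho\|x-y\|$ with $\rho<1$. The variational inequality problem (VIP) of finding $x^*\in\mathrm{Fix}(T)$ such that

$$\langle (I-f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\mathrm{Fix}(T),\tag{1}$$

has exactly one solution, the fixed point of $P_{\mathrm{Fix}(T)}f$. Suitable choices of $T$ encode constraints given by equilibrium problems, variational inequalities, and variational inclusions.

In 2000, Moudafi [1] introduced the viscosity method

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n.\tag{2}$$

It converges strongly to $x^*$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum|\alpha_{n+1}-\alpha_n|<\infty$; see Xu [2]. For suitable $\alpha_n$, the residual $\|x_n-Tx_n\|$ is $O(1/n)$ [3]. Halpern [4] had shown that $\alpha_n\to0$ is necessary already for constant $f$. Yamada's hybrid steepest descent method [5] also uses vanishing steps.

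Constant parameters are known to suffice in special cases. Shi et al. [6] achieved this for consensus constraints, and Slavakis and Yamada [7] for affinely constrained convex minimization. For constant $f$, one can use Haugazeau's method [8], whose coefficients are nonlinear functions of the iterates.

In 2014, Ceng et al. [9] considered the common solution set $\Omega$ of a generalized mixed equilibrium problem, variational inequalities, variational inclusions, and fixed point problems. Their algorithm has the form

$$\begin{aligned}y_n&=\beta_nx_n+\gamma_nU_nx_n+[(1-\beta_n)I-\gamma_nV]U_n'x_n,\\x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)y_n,\end{aligned}\tag{3}$$

where $U_n,U_n'$ are nonexpansive mappings fixing $\Omega$ pointwise and $V-I$ is a strongly positive bounded linear operator. No parameter is required to vanish: $\alpha_n\le1-\rho$ and $\liminf\gamma_n>0$. Assuming that $\alpha_n(f(x_n)-x_n)\to0$, they gave a criterion for strong convergence to the solution $x^*$ of the VIP over $\Omega$. However, if $x_n\to x^*$, then this assumption gives $y_n\to x^*$, so $\gamma_n(I-V)x^*\to0$ and $x^*=0$. This leaves open whether a general solution of (1) can be reached with constant coefficients.

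We answer this question. For $\beta\in(0,1)$, put

$$p_k=(-1)^{k-1}\binom{\beta}{k}>0,\quad k\ge1.\tag{4}$$

These numbers sum to $1$. Given $y_0\in H$, define

$$\begin{aligned}x_n&=\tfrac12(y_n+Ty_n),&&n\ge0,\\y_n&=f(x_{n-1})+\sum_{k=1}^np_k\,(I-f)x_{n-k},&&n\ge1.\end{aligned}\tag{5}$$

The term $k=1$ alone gives a viscosity step with the constant parameter $1-\beta$. The other terms gradually undo the earlier viscosity steps, and their coefficients depend only on the delay. Write

$$\mathrm{Res}_N(x)=\Big(\frac1N\sum_{n=N}^{2N-1}\|x_n-Tx_n\|^2\Big)^{1/2},\qquad\beta_\rho=\frac2\pi\arccos\rho.\tag{6}$$

For $0<\rho<1$, and with stationary algorithms as in Definition 1, we prove the following.

(i) If $\beta<\beta_\rho$, then (5) converges strongly to $x^*$ and $\mathrm{Res}_N(x)=O(N^{-\beta})$ (Theorem 7).

(ii) A second evaluation of $T$ per iteration raises the exponent to any prescribed $\gamma<1$ (Theorem 8).

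(iii) A stationary algorithm that solves (1) for all $T$ and all $\rho$-contractions, and evaluates $T$ once per iteration, cannot guarantee an exponent above $\beta_\rho$ (Theorem 9).

(iv) No stationary algorithm with finite memory solves (1) for all such data, however many evaluations it makes per iteration (Theorem 10).

Several ingredients come from other areas. The weights (4) belong to discrete fractional calculus [10], and nonlinear Volterra equations with related kernels were studied by Clément and Nohel [11]. Algorithms are treated as linear time-invariant feedback systems in [12], and impossibility results for other classes of stationary algorithms appear in [13, 14]. Our energy estimates use frequency multipliers in the spirit of Zames and Falb [15]. Theorem 9 rests on a gain–phase principle of Bode's type [16]. Theorem 10 uses a scaling argument from the theory of stable polynomials; compare [17].

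The main difficulty in (i) is that $f$ is neither differentiable nor a gradient and enters (5) with coefficients of both signs. The basic energy estimate then controls only averages of the iterates. A second estimate, valid under the same condition on $\beta$, lets us pass to the iterates themselves.

## 2. Preliminaries

**Definition 1.** A *stationary algorithm* consists of symbols $S_1,\dots,S_m\in\{I,T,f\}$ and real $m\times m$ matrices $C_k=(c_k^{ij})$, $k\ge0$, with $C_0$ strictly lower triangular. It generates

$$v_n^i=h_n^i+\sum_{k=0}^n\sum_{j=1}^mc_k^{ij}S_j(v_{n-k}^j),\quad1\le i\le m,\ n\ge0,\tag{7}$$

where the $h_n^i$ are prescribed linear combinations of the starting points. Its output is $x_n=v_n^m$. It has *finite memory* if $C_k=0$ for all large $k$. It *evaluates $T$ once per iteration* if exactly one $S_j$ is $T$.

Since $S_j=I$ is allowed, finite memory covers inertial terms, running sums, and multistep schemes with constant parameters. Algorithm (5) is stationary and evaluates $T$ once per iteration.

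**Definition 2.** A stationary algorithm is *$\rho$-correct* if, with all starting points zero, its output converges to the solution of (1) whenever $H=\mathbf R^4$, $T$ is linear and nonexpansive, and $f$ is an affine $\rho$-contraction. The auxiliary sequences need not be bounded.

For a sequence $\{u_n\}_{n\ge0}$ in $H$, set $u_n=0$ for $n<0$ and $\hat u(z)=\sum u_nz^n$. We call the sequence *admissible* if this series converges for $|z|<1$ in the complexification of $H$. Throughout,

$$w=1-z,\qquad D=z\frac d{dz},\qquad\tfrac12\le r<1,\qquad N=\frac1{1-r}.$$

The letter $K$ denotes constants independent of $r$ and of the running indices, and $o(\cdot)$ refers to $r\to1$. Let $\langle U,V\rangle_r$ be the mean of $\mathrm{Re}\langle U(z),V(z)\rangle$ over $|z|=r$, with norm $\|\cdot\|_r$. For admissible sequences, Parseval's identity gives

$$\langle\hat u,\hat v\rangle_r=\sum_nr^{2n}\langle u_n,v_n\rangle.\tag{8}$$

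For $\beta\in(0,1)$, put $\kappa=\cos(\beta\pi/2)$ and $q_n=\sum_{k>n}p_k$. The binomial series gives

$$\sum_{k\ge1}p_kz^k=1-w^\beta,\qquad\sum_{n\ge0}q_nz^n=w^{\beta-1},\qquad q_n=\prod_{k=1}^n\Big(1-\frac\beta k\Big)\le(n+1)^{-\beta}.\tag{9}$$

On $|z|=r$ we have $N^{-1}\le|w|\le2$ and

$$\mathrm{Re}\,w^\beta\ge\kappa|w|^\beta,\quad|1-w^{1-\beta}|\le1,\quad\|w^{-1}\|_r^2\le N,\quad\big\||w|^{\beta/2-1}\big\|_r^2\le KN^{1-\beta}.\tag{10}$$

These follow, in order, from $|\arg w|<\pi/2$, from (9) for the exponent $1-\beta$, from (8), and from $|1-re^{i\theta}|^2=(1-r)^2+4r\sin^2(\theta/2)$.

The first lemma is a weighted version of the Dirichlet form of a discrete fractional Laplacian.

**Lemma 3.** *Let $0<\sigma<1$. There are numbers $\mu_k=\mu_k(r,\sigma)\ge0$, $k\ge1$, with $\sum\mu_kr^{-k}<\infty$ and $\sum_{k\ge n}\mu_k\le4n^{-2\sigma}$ for $n\ge1$, such that all admissible sequences satisfy*

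$$\langle|w|^{2\sigma}\hat u,\hat v\rangle_r=\sum_{n\in\mathbf Z}\sum_{k\ge1}\mu_kr^{2n-k}\langle u_n-u_{n-k},v_n-v_{n-k}\rangle.\tag{11}$$

*In particular, if $\|u_n-u_m\|\le\rho\|v_n-v_m\|$ for all $n,m\in\mathbf Z$, then $\||w|^\sigma\hat u\|_r\le\rho\||w|^\sigma\hat v\|_r$.*

*Proof.* Let $\psi(\zeta)=(1+r^2-r(\zeta+\zeta^{-1}))^\sigma$. Then $\psi(\zeta)=|w|^{2\sigma}$ for $z=r\zeta$, $|\zeta|=1$. Expand $\psi$ in powers of $r(\zeta+\zeta^{-1})/(1+r^2)$. By (9), the nonconstant terms have negative, summable coefficients. Therefore

$$\psi(\zeta)=\mu_0-\sum_{k\ge1}\mu_k(\zeta^k+\zeta^{-k}),\qquad\mu_k\ge0,$$

with absolute convergence for $|\zeta|=1$ and for $\zeta=r$. Since $\psi(r)=0$, we have $\mu_0=\sum_{k\ge1}\mu_k(r^k+r^{-k})$. Expanding the right side of (11) and applying Parseval's identity now proves (11). Moreover,

$$2\sum_{k\ge1}\mu_k(1-\cos k\theta)=\psi(e^{i\theta})-\psi(1)\le|\theta|^{2\sigma}.$$

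For $k\ge n$, the mean of $1-\cos k\theta$ over $[0,2/n]$ is at least $1/2$. This proves the tail bound. □

The next lemma is the key estimate.

**Lemma 4.** *Let $0<\beta<1$, and let $\{a_n\},\{e_n\},\{u_n\}$ be admissible sequences with $\hat a=w^\beta(\hat u-\hat e)$ and*

$$\langle a_n-a_m,e_n-e_m\rangle\ge0,\quad\forall n,m\in\mathbf Z.\tag{12}$$

*Suppose that $\langle\hat a,\hat e\rangle_r\le KN^{1-\beta}$ and $\|\hat e\|_r+\|\hat u\|_r\le KN^{1/2}$ for all $r$. Then*

$$\kappa\|wD\hat e\|_r\le\|wD\hat u\|_r+KN^{1/2}.\tag{13}$$

*Proof.* Taking $m<0$ in (12) gives $s_n:=\langle a_n,e_n\rangle\ge0$. For $i=\max\{n,0\}$ and $j=\max\{m,0\}$,

$$\langle ia_n-ja_m,ie_n-je_m\rangle=ij\langle a_n-a_m,e_n-e_m\rangle+i(i-j)s_n+j(j-i)s_m.$$

Apply (11) with $\sigma=1-\beta/2$ to $\{na_n\}$ and $\{ne_n\}$, and discard the first term on the right. Collecting the coefficients of $s_n$, we obtain

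$$\langle|w|^{2-\beta}D\hat a,D\hat e\rangle_r\ge\sum_{n\ge1}r^{2n}ns_n\sum_{k\ge1}\mu_k\big(r^{-k}\min\{k,n\}-r^kk\big).$$

All these series converge absolutely. The terms with $k\le n$ are nonnegative, and the tail bound on dyadic blocks gives $\sum_{k>n}k\mu_k\le Kn^{\beta-1}$. Since $n^\beta r^n\le N^\beta$,

$$\langle|w|^{2-\beta}D\hat a,D\hat e\rangle_r\ge-K\sum_nr^{2n}n^\beta s_n\ge-KN^\beta\langle\hat a,\hat e\rangle_{\sqrt r}\ge-KN.$$

On the other hand,

$$D\hat a=w^\beta(D\hat u-D\hat e)-\beta zw^{\beta-1}(\hat u-\hat e).$$

Put $X=\|wD\hat e\|_r$. By (10) and the Cauchy–Schwarz inequality,

$$\kappa X^2\le\big(\|wD\hat u\|_r+\|\hat u-\hat e\|_r\big)X+KN.$$

If $X\ge N^{1/2}$, division by $X$ gives (13). Otherwise (13) is immediate. □

We call an admissible sequence $\{e_n\}$ *regular* if $\|\hat e\|_r+\|wD\hat e\|_r\le KN^{1/2}$. With $d_n=e_n-e_{n-1}$, the $n$th coefficient of $wD\hat e$ is $nd_n+e_{n-1}$. Hence regularity is equivalent to

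$$\sum_nr^{2n}\big(\|e_n\|^2+n^2\|d_n\|^2\big)\le KN.\tag{14}$$

In particular, sums and Lipschitz images of regular sequences are regular.

**Lemma 5.** *Let $\{e_n\}$ be regular and $0<\beta<1$.*

(a) *The sequence is bounded. If $\|\hat e\|_r^2=o(N)$, then $e_n\to0$.*

(b) *The coefficients $t_n$ of $w^\beta\hat e$ satisfy $t_n\to0$ and $\sum_{n=N}^{2N-1}\|t_n\|^2\le KN^{1-2\beta}$ for integers $N\ge2$. If $\beta<1/2$, then $\|t_n\|\le Kn^{-\beta}$. The same assertions hold for $d_n$ in place of $t_n$.*

*Proof.* Let $N\ge2$ be an integer and $r=1-1/N$. Since $r^{2n}\ge2^{-8}$ for $n\le2N$, (14) gives

$$\sum_{N/2\le n\le2N}\|d_n\|^2\le K/N.\tag{15}$$

This proves the assertions about $d_n$. It also gives $\|e_N-e_m\|\le K(l/N)^{1/2}$ for $N<m\le N+l\le2N$. Averaging over $m$ yields

$$\|e_N\|\le K(l/N)^{1/2}+Kl^{-1/2}\|\hat e\|_r.$$

The choice $l=N$ proves boundedness. If $\|\hat e\|_r^2=o(N)$, the choice $l=\lceil\eta N\rceil$ gives $\limsup\|e_N\|\le K\eta^{1/2}$ for every $\eta\in(0,1)$. This proves (a).

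For (b), write $t_n=q_ne_n+\sum_{k=1}^np_k(e_n-e_{n-k})$. Use boundedness for $k>n/2$ and telescope the other differences:

$$\|t_n\|\le Kn^{-\beta}+\sum_{0\le j<n/2}q_j\|d_{n-j}\|.$$

Minkowski's inequality, (15), and $\sum_{j<N}q_j\le KN^{1-\beta}$ give the bound on $\sum\|t_n\|^2$. The Cauchy–Schwarz inequality gives

$$\|t_n\|\le Kn^{-\beta}+Kn^{-1/2}\Big(\sum_{j=1}^nj^{-2\beta}\Big)^{1/2},$$

which proves the remaining assertions. □

**Lemma 6** (demiclosedness; see [8]). *If $x_n-Tx_n\to0$, then every weak cluster point of $\{x_n\}$ belongs to $\mathrm{Fix}(T)$.*

## 3. Main Results

We prove the two convergence theorems first and the two impossibility theorems afterwards.

**Theorem 7.** *Let $H$ be a real Hilbert space, $T:H\to H$ nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and $f:H\to H$ a $\rho$-contraction. Let $\beta\in(0,1)$ satisfy*

$$0\le\rho<\cos(\beta\pi/2).$$

*Then, for every $y_0\in H$, the sequence $\{x_n\}$ generated by (5) converges strongly to the solution $x^*$ of (1), and $\mathrm{Res}_N(x)=O(N^{-\beta})$. If $\beta<1/2$, then also $\|x_n-Tx_n\|=O(n^{-\beta})$.*

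*Proof.* For $n\ge0$, put

$$e_n=x_n-x^*,\qquad a_n=y_n-x_n=\tfrac12(y_n-Ty_n),\qquad g_n=f(x_n)-f(x^*).$$

Let $b=x^*-f(x^*)$ and $b_0=y_0-f(x^*)$. For $n,m\ge0$,

$$4\langle a_n-a_m,e_n-e_m\rangle=\|y_n-y_m\|^2-\|Ty_n-Ty_m\|^2\ge0.$$

The same computation with $x^*$ in place of $y_m$ covers $m<0$. Thus (12) holds, and $s_n:=\langle a_n,e_n\rangle\ge0$.

Write $F_n=f(x_n)$. By (9), algorithm (5) gives the formal identity $\hat y=y_0+z\hat F+(1-w^\beta)(\hat x-\hat F)$. Hence

$$\hat a=y_0-w^\beta(\hat x-\hat F)-w\hat F.\tag{16}$$

Substituting $\hat x=\hat e+x^*/w$ and $\hat F=\hat g+f(x^*)/w$, we get

$$\hat a=w^\beta(\hat u-\hat e),\qquad\hat u:=(1-w^{1-\beta})\hat g-w^{-1}b+w^{-\beta}b_0.\tag{17}$$

The argument has four steps.

*Step 1.* We show that the sequences are admissible and that

$$\|\hat e\|_r^2\le KN,\qquad\langle\hat a,\hat e\rangle_r\le KN^{1-\beta}.\tag{18}$$

Let $e^L,g^L$ be obtained from $e,g$ by replacing all terms of index greater than $L$ by zero. This amounts to replacing the corresponding $x_n$ by $x^*$. Thus $\|g_n^L-g_m^L\|\le\rho\|e_n^L-e_m^L\|$ for all $n,m\in\mathbf Z$. With $E_L=\||w|^{\beta/2}\hat e^L\|_r$, Lemma 3 gives $\||w|^{\beta/2}\hat g^L\|_r\le\rho E_L$.

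Truncation does not affect the coefficients of index $n\le L$ in (17). Take their inner products with $r^{2n}e_n$ and sum. By (10),

$$\sum_{n\le L}r^{2n}s_n+(\kappa-\rho)E_L^2\le\langle b_0,e_0\rangle-\langle w^{\beta-1}b,\hat e^L\rangle_r.\tag{19}$$

By (10) again, the right side is at most $K+KN^{(1-\beta)/2}E_L$. Since $\kappa>\rho$, both terms on the left are at most $KN^{1-\beta}$, uniformly in $L$. Also,

$$E_L^2\ge N^{-\beta}\sum_{n\le L}r^{2n}\|e_n\|^2.\tag{20}$$

Letting $L\to\infty$ shows that $\{e_n\}$ is admissible. Hence so are $\{g_n\}$, $\{u_n\}$, and $\{a_n\}$, and (18) follows.

*Step 2.* We show that $\{e_n\}$ is regular.

By (10), (18), and $|w|^{-\beta}\le2|w|^{-1}$, we have $\|\hat u\|_r\le KN^{1/2}$. Moreover,

$$wD\hat u=(1-w^{1-\beta})wD\hat g+(1-\beta)zw^{1-\beta}\hat g-zw^{-1}b+\beta zw^{-\beta}b_0,$$

so $\|wD\hat u\|_r\le\|wD\hat g\|_r+KN^{1/2}$. The coefficients of $wD\hat g$ are $n(g_n-g_{n-1})+g_{n-1}$, and $\|g_n-g_{n-1}\|\le\rho\|e_n-e_{n-1}\|$. Therefore

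$$\|wD\hat g\|_r\le\rho\|wD\hat e\|_r+2\|\hat e\|_r.$$

Lemma 4 now yields $(\kappa-\rho)\|wD\hat e\|_r\le KN^{1/2}$.

*Step 3.* We estimate the residual.

The sequences $\{(I-f)x_n\}$ and $\{F_n\}$ are Lipschitz images of $\{e_n\}$, so they are regular. By (16), all the conclusions of Lemma 5(b) hold for $a_n$. Furthermore,

$$\|x_n-Tx_n\|\le\|x_n-Ty_n\|+\|y_n-x_n\|=2\|a_n\|.$$

This proves the stated residual bounds and shows that $x_n-Tx_n\to0$.

*Step 4.* We show that $x_n\to x^*$.

By Lemma 5(a), $\{x_n\}$ is bounded. Lemma 6 and (1) then give $\liminf\langle b,e_n\rangle\ge0$. Let $L\to\infty$ in (19) and (20). For each $\varepsilon>0$ there is $K_\varepsilon$ such that

$$(\kappa-\rho)N^{-\beta}\|\hat e\|_r^2\le\langle b_0,e_0\rangle-\sum_nr^{2n}q_n\langle b,e_n\rangle\le K_\varepsilon+\varepsilon N^{1-\beta},$$

because $\sum r^{2n}q_n=(1-r^2)^{\beta-1}\le N^{1-\beta}$. Thus $\|\hat e\|_r^2=o(N)$, and Lemma 5(a) gives $e_n\to0$. □

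**Theorem 8.** *Under the hypotheses of Theorem 7, let $\gamma\in(0,1)$ and $p_k'=(-1)^{k-1}\binom\gamma k$. Along with (5), compute*

$$y_n'=x_n+\sum_{k=1}^np_k'(x_{n-k}'-x_{n-k}),\qquad x_n'=\tfrac12(y_n'+Ty_n'),\quad n\ge0.\tag{21}$$

*Then $x_n'\to x^*$ strongly and $\mathrm{Res}_N(x')=O(N^{-\gamma})$.*

*Proof.* We first show that $e_n=x_n-x^*$ satisfies

$$\big\||w|^{\gamma/2}\hat e\big\|_r=o(N^{(1-\gamma)/2}).\tag{22}$$

Let $\{\chi_j\}_{j\ge0}$ be the piecewise linear partition of unity on $[0,\infty)$ with $\chi_0=1$ on $[0,1]$, nodes $2^j$, and $\chi_j(2^j)=1$. Put $e_n^j=\chi_j(n)e_n$ and $\varepsilon_j=\sup_{n\ge2^{j-1}}\|e_n\|$, so that $\varepsilon_j\to0$. For $j\ge1$, boundedness and (15) give

$$\|\hat e^j\|_r\le Kr^{2^{j-1}}\varepsilon_j2^{j/2},\qquad\|w\hat e^j\|_r\le Kr^{2^{j-1}}2^{-j/2}.$$

By Hölder's inequality,

$$\big\||w|^{\gamma/2}\hat e^j\big\|_r\le\|w\hat e^j\|_r^{\gamma/2}\|\hat e^j\|_r^{1-\gamma/2}\le K\varepsilon_j^{1-\gamma/2}r^{2^{j-1}}2^{j(1-\gamma)/2}.$$

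The term $j=0$ is bounded, and $\sum_jr^{2^{j-1}}2^{j(1-\gamma)/2}\le KN^{(1-\gamma)/2}$. Summation proves (22).

Now put $e_n'=x_n'-x^*$ and $a_n'=y_n'-x_n'$. These sequences satisfy (12), and $\hat a'=w^\gamma(\hat e-\hat e')$. Truncating $e'$ as in Step 1, with $E_L'=\||w|^{\gamma/2}\hat e'^{\,L}\|_r$, gives

$$\sum_{n\le L}r^{2n}\langle a_n',e_n'\rangle+\cos(\gamma\pi/2)(E_L')^2\le\big\||w|^{\gamma/2}\hat e\big\|_rE_L'.$$

By (22), it follows that $\|\hat e'\|_r^2=o(N)$ and $\langle\hat a',\hat e'\rangle_r\le KN^{1-\gamma}$. Apply Lemma 4 with the exponent $\gamma$ and with the regular sequence $\{e_n\}$ in the role of $\{u_n\}$. It shows that $\{e_n'\}$ is regular. Lemma 5(a) gives $e_n'\to0$. Since $\|x_n'-Tx_n'\|\le2\|a_n'\|$, Lemma 5(b) applied to $\{e_n-e_n'\}$ gives the residual bound. □

In the next two proofs, we identify $\mathbf R^4$ with $\mathbf C^2$ and put $c=(1,0)$. We use the Abel–Stolz theorem: if $x_n\to x^*$, then $w\hat x$ is holomorphic for $|z|<1$ and has nontangential limit $x^*$ at $z=1$.

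**Theorem 9.** *Let $0<\rho<1$ and $\beta>\beta_\rho$. Consider a $\rho$-correct stationary algorithm that evaluates $T$ once per iteration, started from zero with $f\equiv c$. Then $\mathrm{Res}_N(x)=O(N^{-\beta})$ fails for at least one of the mappings $T=0$ and $T=-I$.*

*Proof.* We may assume that $\beta<1$. Let $T=I-A$ and $f(x)=Fx+c$, where $A$ is a complex matrix, $F=\mathrm{diag}(\lambda,0)$, and $|\lambda|\le\rho$. Let $v_n$ be the point at which $T$ is evaluated, and regard $a_n=Av_n$ as an external input in (7). By linearity,

$$\hat v=L_Fc/w-M_F\hat a,\qquad\hat x=P_Fc/w-J_F\hat a.$$

Here $L,M,P,J$ are formal power series in $z$ determined by the algorithm. Their coefficients are real polynomials, evaluated at the subscript. The series $M$ has no constant term because $C_0$ is strictly lower triangular. Eliminating $\hat a=A\hat v$ gives

$$w\hat x=\big[P_F-J_FA(I+M_FA)^{-1}L_F\big]c.\tag{23}$$

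Put $W_\lambda=(1+2M_\lambda)^{-1}$, so that $W_\lambda(0)=1$. All limits below are nontangential limits at $z=1$.

*Step 1.* We show that $W_\lambda$ is holomorphic with positive real part for $|z|<1$.

Take $A=tI$ with $|1-t|\le1$. The first coordinate of (23) is

$$R_t=P_\lambda-G_t,\qquad G_t=\frac{tJ_\lambda L_\lambda}{1+tM_\lambda}.$$

By correctness, each $R_t$ is holomorphic in the disc, $P_\lambda=R_0\to1/(1-\lambda)$, and $R_t\to0$ for $t\ne0$. Thus, for $t\ne0$, $G_t$ is holomorphic and tends to $1/(1-\lambda)$. A direct calculation gives

$$\big((2-t)W_\lambda+t\big)G_t=tG_2.\tag{24}$$

The case $t=1$ shows that $W_\lambda=(G_2-G_1)/G_1$ is meromorphic in the disc.

Suppose that $\mathrm{Re}\,W_\lambda(z_0)<0$ at a point where $W_\lambda$ is finite and $G_2\ne0$. Then $t/(2-t)=-W_\lambda(z_0)$ for some $t$ with $|1-t|<1$, which contradicts (24). Hence $\mathrm{Re}\,W_\lambda\ge0$ off a discrete set. This excludes poles, and $W_\lambda(0)=1$ makes the inequality strict.

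*Step 2.* We show that

$$\limsup|\arg W_0|\le\arccos\rho.\tag{25}$$

Take $T(\xi_1,\xi_2)=(-\xi_2,-\xi_1)$, so that every entry of $A$ is $1$. The solution of (1) is $(1,-1)/(2-\lambda)$. The first coordinate $R$ of (23) satisfies

$$P_\lambda-R=\frac{J_\lambda L_\lambda}{1+M_\lambda+M_0}=\frac{G_2}{1+W_\lambda/W_0}.$$

The left side tends to $1/((1-\lambda)(2-\lambda))$. Consequently $W_\lambda/W_0\to1-\lambda$. Both $W_\lambda$ and $W_0$ have argument in $(-\pi/2,\pi/2)$. Choosing $\lambda$ with $\arg(1-\lambda)=\pm\arcsin\rho$ proves (25).

*Step 3.* We compare two bounds for $W_0$.

Choose $\omega>\arccos\rho$ and $0<\theta<\pi/2$ with $\omega/\theta<\beta$. By (25), the harmonic function $\mathrm{Re}\,W_0^{\pi/(2\omega)}$ is positive on a small sector $\{|\arg w|\le\theta,\ 0<|w|\le\eta\}$. The harmonic function $\mathrm{Re}\,w^{\pi/(2\theta)}$ vanishes on the sides of the sector and at its vertex. A positive multiple of the second function lies below the first on the arc $|w|=\eta$, and hence throughout the sector by the minimum principle. Thus, for some $\delta>0$ and all $r$ near $1$,

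$$|W_0(r)|\ge\delta(1-r)^{\omega/\theta}.\tag{26}$$

Now take $\lambda=0$. The mappings $T=0$ and $T=-I$ correspond to $t=1$ and $t=2$, and in both cases $\|x_n\|\le\|x_n-Tx_n\|$. Suppose that both residuals are $O(N^{-\beta})$. Summing over dyadic blocks gives

$$|R_t(r)|\le(1-r)\sum_nr^n\|x_n\|\le K(1-r)^\beta,\quad t=1,2.$$

Since $W_0=(R_1-R_2)/G_1$ and $G_1\to1$, this contradicts (26). □

**Theorem 10.** *Let $0<\rho<1$. No stationary algorithm with finite memory is $\rho$-correct.*

*Proof.* Suppose that one is. For $|1-t|<1$ and $|\lambda|<\rho$, take

$$T=\begin{pmatrix}1&0\\0&1-t\end{pmatrix},\qquad f(x)=\lambda Fx+c,\qquad F=\frac12\begin{pmatrix}1&-1\\1&-1\end{pmatrix}.$$

Then $\|F\|=1$, $F^2=0$, and the solution of (1) is $(2/(2-\lambda),0)$. Let $R(w,t,\lambda)$ be the first coordinate of $w\hat x$.

*Step 1.* We describe the denominator of $R$.

Let $C(z)=\sum C_kz^k$, and let $S$ be the block diagonal matrix of the linear parts of $S_1,\dots,S_m$. By (7) and Cramer's rule, $R$ is a polynomial divided by

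$$\Delta(w,t,\lambda)=\det\big(I-(C(z)\otimes I)S\big),$$

and $\Delta=1$ at $z=0$. When $t=0$, each block of $S$ is $I$ or $\lambda F$. In a basis that makes $F$ strictly triangular, we see that $\Delta(w,0,\lambda)$ does not depend on $\lambda$.

Write $R=P/Q$ with coprime polynomials in $(w,t,\lambda)$. Since $Q$ divides $\Delta$,

$$Q(w,0,\lambda)\ \text{is a nonzero polynomial in }w\text{ alone}.\tag{27}$$

Consider the domain $\mathcal D=\{|1-w|<1,\ |1-t|<1,\ |\lambda|<\rho\}$. By correctness, the series for $R$ converges at every point of $\mathcal D$, so every zero of $Q$ there is a zero of $P$. The zero set of $Q$ has codimension one at each of its points, whereas coprime polynomials have a common zero set of codimension at least two. Hence $Q$ has no zero in $\mathcal D$.

Letting $w\downarrow0$ in $QR=P$ gives the polynomial identity

$$2Q(0,t,\lambda)=(2-\lambda)P(0,t,\lambda).\tag{28}$$

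In particular $Q(0,t,\lambda)\not\equiv0$, since otherwise $w$ would divide both $P$ and $Q$.

*Step 2.* We determine the Newton polygon of $Q=\sum Q_{ij}(\lambda)w^it^j$.

This polygon is the convex hull of the quadrants $(i,j)+[0,\infty)^2$ with $Q_{ij}\not\equiv0$. By Step 1, it meets both axes. Suppose that a compact edge lies on the line $i+\nu j=l$, where $\nu>0$. Put

$$Q_\nu(w,t,\lambda)=\sum_{i+\nu j=l}Q_{ij}(\lambda)w^it^j=\lim_{\varepsilon\downarrow0}\varepsilon^{-l}Q(\varepsilon w,\varepsilon^\nu t,\lambda).$$

For small $\varepsilon$, this scaling carries any given compact subset of

$$\Pi=\{\mathrm{Re}\,w>0,\ \mathrm{Re}\,t>0,\ |\lambda|<\rho\}$$

into $\mathcal D$. By Hurwitz's theorem, $Q_\nu$ has no zero in $\Pi$.

Fix $\lambda$ with $|\lambda|<\rho$ at which at least two coefficients of $Q_\nu$ are nonzero. Then $Q_\nu(1,\tau,\lambda)=0$ for some $\tau\ne0$, and therefore

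$$Q_\nu(e^{i\theta},\tau e^{i\nu\theta},\lambda)=0,\quad\forall\theta\in\mathbf R.$$

The sets $\{\theta:\mathrm{Re}\,e^{i\theta}>0\}$ and $\{\theta:\mathrm{Re}(\tau e^{i\nu\theta})>0\}$ must thus be disjoint. They consist of intervals of length $\pi$ and $\pi/\nu$, respectively, separated by gaps of the same respective length. If $\nu\ne1$, an interval of the longer kind cannot fit into a gap of the shorter kind. Hence $\nu=1$.

It follows that, for some $d\ge0$, the terms of $Q$ of lowest total degree in $(w,t)$ form a homogeneous polynomial $Q_*$ of degree $d$, with $Q_{d0}\not\equiv0$ and $Q_{0d}\not\equiv0$. If $d\ge1$, then $Q_*$ has no zero in $\Pi$.

*Step 3.* We reach a contradiction.

By (27), $Q_{d0}$ is a nonzero constant. We claim that $Q_{0d}$ is one as well. This is clear for $d=0$, so let $d\ge1$.

Every $\xi\notin(-\infty,0]$ is a quotient of two numbers with positive real part. Hence, for $|\lambda|<\rho$, all zeros of the monic polynomial $\xi\mapsto Q_*(\xi,1,\lambda)/Q_{d0}$ are real. Its constant term $Q_{0d}(\lambda)/Q_{d0}$ is therefore real on a disc of complex values of $\lambda$, so it is constant. This proves the claim.

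But setting $\lambda=2$ in (28) gives $Q_{0d}(2)=0$, a contradiction. □

**Corollary 11.** *Let $0<\rho<1$. Algorithm (5) is $\rho$-correct if $0<\beta<\beta_\rho$ and is not $\rho$-correct if $\beta_\rho<\beta<1$. Moreover, $\beta_\rho$ is the supremum of the exponents $\beta$ for which some $\rho$-correct stationary algorithm with one evaluation of $T$ per iteration has $\mathrm{Res}_N(x)=O(N^{-\beta})$ for all $T$ and all $\rho$-contractions $f$.*

*Proof.* For constant $f$, Theorem 7 applies with contraction constant $0$. It shows that (5) has residual $O(N^{-\beta})$ for every $\beta\in(0,1)$. By Theorem 9, $\rho$-correctness of (5) therefore forces $\beta\le\beta_\rho$. The other assertions follow directly from the same two theorems. □

We now return to the constraints considered in [9]. Let $C\subset H$ be nonempty, closed, and convex, and let $\varphi:C\to\mathbf R$ be convex and lower semicontinuous. Let $\Theta:C\times C\to\mathbf R$ be monotone, zero on the diagonal, upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second.

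Let $A:H\to H$, $A_k:C\to H$ $(1\le k\le l)$, and $B_i:C\to H$ $(1\le i\le m)$ be inverse strongly monotone with constants $\zeta$, $\zeta_k$, and $\eta_i$. Let $R_i$ be maximal monotone with domain $C$, and let $T_1,T_2,\dots$ be nonexpansive on $H$. Denote by $\Omega$ the set of $x\in C\cap\bigcap_n\mathrm{Fix}(T_n)$ such that, for all $y\in C$ and all $k,i$,

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\qquad\langle A_kx,y-x\rangle\ge0,\qquad0\in B_ix+R_ix.$$

Assume that $\Omega\ne\emptyset$. For $s>0$, the resolvent $T_s^{(\Theta,\varphi)}:H\to C$ of the bifunction $\Theta(x,y)+\varphi(y)-\varphi(x)$ is single valued and firmly nonexpansive [18]. The $W$-mappings generated by $\{T_n\}$, with all weights $1/2$, converge pointwise to a firmly nonexpansive mapping $W$ with $\mathrm{Fix}(W)=\bigcap_n\mathrm{Fix}(T_n)$ [19]. Fix $s\in(0,2\zeta)$, $\nu_k\in(0,2\zeta_k)$, and $\mu_i\in(0,2\eta_i)$, and form the composition

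$$T=W\Big[\prod_{i=1}^m(I+\mu_iR_i)^{-1}(I-\mu_iB_i)\Big]\Big[\prod_{k=1}^lP_C(I-\nu_kA_k)\Big]T_s^{(\Theta,\varphi)}(I-sA).\tag{29}$$

**Corollary 12.** *In this setting, let $G:H\to H$ be $\eta$-strongly monotone and $L$-Lipschitz continuous. Put $f=I-(\eta/L^2)G$, and let $0<\beta<(2/\pi)\arcsin(\eta/L)$. Then (5), with $T$ given by (29), converges strongly from every starting point to the unique $x^*\in\Omega$ such that*

$$\langle Gx^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega,$$

*and $\mathrm{Res}_N(x)=O(N^{-\beta})$.*

*Proof.* The mapping $W$ and each forward–backward factor in (29) are averaged [8], so $T$ is nonexpansive. The fixed points of each factor are the solutions of the corresponding problem. Each factor strictly decreases the distance to a point of $\Omega$ unless it fixes its argument. Hence $\mathrm{Fix}(T)=\Omega$. Finally, $f$ is a contraction with $\rho=(1-\eta^2/L^2)^{1/2}$, and $\arccos\rho=\arcsin(\eta/L)$. Theorem 7 applies. □

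*Remark 13.* Corollary 12 covers the VIP over $\Omega$ in [9], with no hypothesis on the generated sequence and no restriction on $x^*$. The price is that (5) needs an upper bound $\rho<1$ for the contraction constant and stores all past iterates. By Theorem 10, stationary algorithms cannot avoid unbounded memory. We have not decided the endpoint $\beta=\beta_\rho$. For $\beta\ge1/2$, the rate in Theorem 7 is proved only in the root-mean-square sense.
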